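# The Languages of Rigid Lambek Grammars and of Rigid Linear Logic Grammars

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rigid grammars give each word a single type. Bonato and Retoré showed how to learn rigid Lambek grammars from structured sentences, and asked which languages rigid grammars generate. We answer this question for their Lambek grammars, which are product-free and have a primitive goal type. A language has such a grammar exactly when its words can be given integer weights adding up to 1 in every sentence, and its sentences can be given heads subject to an explicit closure condition and a directed form of context-freeness. Consequently rigid AB languages and rigid Lambek languages are incomparable, and it is undecidable whether a context-free language has a rigid Lambek grammar. We then go beyond context-free languages. In multiplicative intuitionistic linear logic, first-order or propositional, every grammar whose language has such weights generates the same language as a rigid one. In particular, every minimalist language with such weights has a rigid first-order linear grammar.

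## 1 Presentation

**Rigid grammars** A categorial grammar is a lexicon mapping words to types. It is *rigid* when no word has more than one type. Rigidity is what makes learning by unification work: the types found for the occurrences of a word must all be unified. Buszkowski and Penn [4] used this idea for AB grammars, Kanazawa [7] proved convergence in Gold's sense, and Bonato and Retoré [2, 3] carried the method over to Lambek grammars. For Lambek grammars the examples must be structured, since strings do not suffice [5].

**What can be learnt** The value of these algorithms depends on which languages rigid grammars describe. This is among the questions left open in [2]. Its authors expected rigid Lambek grammars to be more expressive than rigid AB grammars, and they turned to minimalist grammars [18] to get beyond context-free languages.

One restriction is easy to see. By van Benthem's count invariant [1], a rigid grammar yields integer weights for the words such that every sentence weighs 1. We call this a *weighting*. The problem is to find what else rigidity imposes.

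**Previous work** The closest result is due to Safiullin [17]: every context-free language without the empty string has a rigid Lambek grammar, provided that the goal $s$ is replaced with a compound type built for that language. Kuznetsov [9] proved the same with empty antecedents allowed. Such a goal amounts to adding a full stop to every sentence, so these theorems do not identify the languages obtained with the goal $s$. Vishnikin and Okhotin [19] showed that rigid AB grammars define a homomorphic encoding of every context-free language.

We owe to Safiullin the idea of packing several alternatives into one type and discarding those which are not used. We also use the formulae of Lambek [10] and the group argument of Pentus [16] for conjoinable types, and Pentus's method of turning interpolants into nonterminals [15].

**Aims of the paper** Theorem 1 characterizes the languages of the rigid Lambek grammars of [2]: product-free, with nonempty antecedents and goal $s$. The characterization does not mention types or proofs. Besides the weighting it has two conditions, and neither can be dropped. Both are caused by one-word sentences, whose effect spreads to the rest of the lexicon. Read as an inclusion of language classes, the expectation of [2] turns out to be true without one-word sentences and false in general.

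Theorem 2 deals with linear logic grammars. Their first-order version contains several extensions of the Lambek calculus and generates all minimalist languages without the empty string [12, 13]. Here a grammar can be made rigid as soon as its language has a weighting. The proof is different, since commutativity lets hypotheses move in and out of any part of a type.

Both constructions depend on introduction rules. We do not determine the languages of rigid minimalist grammars themselves, which have no such rules.

## 2 Categorial grammars: BCG, LCG, linear grammars

Let $\Sigma$ be a finite set of *words*. A language is a subset of $\Sigma^+$, and its elements are *sentences*. Types are built from an infinite set $Pr$ of primitive types containing $s$:

$$Tp ::= Pr \mid Tp/Tp \mid Tp\backslash Tp$$

**Definition 1.** The relation $\vdash$ between nonempty sequences of types and types is generated by $A\vdash A$ and the following rules.

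- *Elimination:* if $\Delta\vdash A$, then $\Gamma\vdash B/A$ gives $\Gamma\Delta\vdash B$, and $\Gamma\vdash A\backslash B$ gives $\Delta\Gamma\vdash B$.
- *Introduction:* for nonempty $\Gamma$, $\Gamma A\vdash B$ gives $\Gamma\vdash B/A$, and $A\Gamma\vdash B$ gives $\Gamma\vdash A\backslash B$.

A rigid Lambek grammar (**LCG**) gives each word $b$ at most one type $T_b$. For a string $w$, let $T_w$ be the sequence of the types of its words. The grammar generates $\{w : T_w\vdash s\}$. A rigid AB grammar (**BCG**) uses only the elimination rules.

We write $\Gamma\vdash B_1\cdots B_k$ when $\Gamma$ splits into $k$ segments deriving $B_1,\dots,B_k$. For $k=0$ this means that $\Gamma$ is empty. By cut, this is a preorder compatible with concatenation. We write $\Gamma\backslash A/\Delta$ for the iterated division such that, for nonempty $\Pi$,

$$\Pi\vdash\Gamma\backslash A/\Delta \iff \Gamma\,\Pi\,\Delta\vdash A. \tag{1}$$

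Either of $\Gamma,\Delta$ may be empty. Identifying $(A\backslash B)/C$ with $A\backslash(B/C)$, every type has the form $\Gamma\backslash p/\Delta$ with $p$ primitive. We use four standard facts.

- **(F1) Count** [1]. Let $\#_pA$ be the number of positive occurrences of $p$ in $A$ minus the number of negative ones. If $\Gamma\vdash A$, then $\#_p\Gamma=\#_pA$.
- **(F2) Models** [14]. Interpret primitive types as subsets of a free monoid and sequences by concatenation. Let $[\![A/B]\!]=\{x : x[\![B]\!]\subseteq[\![A]\!]\}$, and symmetrically for $\backslash$. Then $\Gamma\vdash\Delta$ implies $[\![\Gamma]\!]\subseteq[\![\Delta]\!]$.
- **(F3) Heads** [9, 14]. For primitive $p$, we have $\Pi\vdash p$ if and only if $\Pi=\Pi_1\,(\Gamma\backslash p/\Delta)\,\Pi_2$ with $\Pi_1\vdash\Gamma$ and $\Pi_2\vdash\Delta$.
- **(F4) Interpolation** (Roorda; see [15]). The Lambek calculus with product is conservative over $\vdash$. In it, if $\Gamma\Pi\Delta\vdash A$ with $\Pi$ nonempty, there is a type $X$ such that $\Pi\vdash X$ and $\Gamma X\Delta\vdash A$. Moreover, each primitive occurs in $X$ at most as often as in $\Pi$, and at most as often as in $\Gamma,\Delta,A$ together.

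**Linear grammars** First-order multiplicative intuitionistic linear logic has atoms $p(t_1,\dots,t_k)$ and connectives $\multimap,\otimes,\forall,\exists$. Antecedents are multisets, possibly empty. We use the usual sequent calculus, with atomic axioms and cut elimination [13]. Fact (F1) holds for each predicate symbol.

A *first-order linear grammar* gives each word finitely many formulae $A(x,y)$ with no other free variables. It generates $b_1\cdots b_n$ when

$$A_1(0,1),\dots,A_n(n-1,n)\vdash s(0,n)$$

for some choice of a formula $A_j$ for each $b_j$. In a *propositional linear grammar* there are no quantifiers, and all predicates, including $s$, have no arguments. This is the commutative Lambek calculus with empty antecedents allowed. Again, rigid means at most one formula per word.

**Definition 2.** A *weighting* of $L$ is a homomorphism $h:\Sigma^*\to(\mathbb Z,+)$ with $h(w)=1$ for all $w\in L$.

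By (F1), the language of a rigid grammar of any of these kinds has the weighting $h(b)=\#_sT_b$, where words without a type get weight 0.

## 3 The Language Class of Rigid Lambek Grammars

**Definition 3.** A *head system* for $L$ gives each word $b$ two sets $U_b$ and $V_b$ such that

$$L=\bigcup_{b\in\Sigma}U_b\,b\,V_b .$$

Each of these sets is either $\{\varepsilon\}$ or a subset of $\Sigma^+$, and $U_b$ is empty if and only if $V_b$ is. The word $b$ *looks left* if $U_b\ne\{\varepsilon\}$, *looks right* if $V_b\neq\{\varepsilon\}$, and is *blind* if it does neither.

The blind words are exactly the one-word sentences. A word which heads no sentence looks both ways.

**Definition 4.** The *replacements* of a head system are listed below, where $a,a'$ are blind words, $z\in\Sigma^*$, $u\in U_b$ and $v\in V_b$.

| The word $b$ | Replacement | Condition |
|---|---|---|
| is blind | $b\to z$ | $z\in L$ |
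| looks only right | $b\to zb$ | $za\in L$ |
| looks only left | $b\to bz$ | $az\in L$ |
| looks both ways | $b\to bvzub$ | $aza'\in L$ |
| looks both ways | $b\to bzub$ | $za\in V_b$ |
| looks both ways | $b\to bvzb$ | $az\in U_b$ |

The system is *closed* if $L$ and all the sets $U_c,V_c$ are closed under applying a replacement to any occurrence of a word.

**Definition 5.** An *oriented grammar* for a head system is a finite set of context-free rules $X\to\alpha b\beta$. Here $b$ is a word, $\alpha$ and $\beta$ are strings of nonterminals, $\alpha$ is empty unless $b$ looks left, and $\beta$ is empty unless $b$ looks right. Let $L(\gamma)$ be the set of strings of words derived from a string $\gamma$ of nonterminals. The system is *oriented* if, for some oriented grammar, each $U_b$ and each $V_b$ is a finite union of sets $L(\gamma)$.

**Theorem 1.** *A language is generated by a rigid LCG if and only if it has a weighting and a head system which is closed and oriented.*

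The proof occupies Section 4. We first show that both conditions on the head system matter.

*Example 1.* The rigid BCG $a\mapsto s$, $c\mapsto s/s$, $d\mapsto s/(s/s)$ generates $c^*a\cup c^*dc$. Taking the first word of each sentence as its head gives an oriented system. But in any head system $a$ is blind, so the sentence $ca$ makes $c$ look only right, and $c\to cc$ is a replacement. Since $dcc$ is not a sentence, no head system is closed.

*Example 2.* Let $\Sigma=\{a,l,r\}$ with weights $1,-1,1$. Let $U_l$ be the set of strings of weight 2, let $V_r$ be the set of nonempty strings of weight 0, and let the other four sets be $\{\varepsilon\}$. This is a closed head system, made of context-free sets, for $L=\{a\}\cup U_ll\cup rV_r$.

In any head system for $L$, the sentences $a$, $aal$ and $rla$ force $l$ to look only left and $r$ to look only right. Hence $V_r$ contains every $l^nr^n$ with $n\geq1$. In an oriented grammar, a factor of $l^nr^n$ derived from a nonterminal begins with $r$ or ends with $l$, so it lies in $r^+$ or $l^+$. If $\emptyset\neq L(\gamma)\subseteq V_r$, each nonterminal of $\gamma$ derives strings of a single weight, which fixes the length of such a factor. So $L(\gamma)$ contains only finitely many strings $l^nr^n$, and no head system is oriented.

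**Corollary 1.** *A language without one-word sentences has a rigid LCG if and only if it is context-free and has a weighting. For such a language, given by a context-free grammar, this can be decided in polynomial time.*

*Proof.* An oriented system makes $L$ context-free. Conversely, take the first word of each sentence as its head. There are no blind words and hence no replacements. Every word looks right, so Greibach normal forms [6] for the sets $V_b$ form an oriented grammar.

For a reduced context-free grammar with start symbol $S$, weightings correspond to integer solutions of $h(S)=1$ together with $h(X)=h(\gamma)$ for each rule $X\to\gamma$. Such systems are solvable in polynomial time [8]. ∎

**Corollary 2.** *The classes of rigid BCG languages and rigid LCG languages are incomparable. Among languages without one-word sentences, the first is strictly included in the second.*

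*Proof.* Example 1 gives one separation. BCG languages are context-free, so Corollary 1 gives the inclusion. It also gives a rigid LCG for $\{ab,ba\}$. In a rigid BCG for this language, the larger of the two types would have to be both $s/T$ and $T\backslash s$, where $T$ is the smaller one. ∎

**Corollary 3.** *It is undecidable whether the language of a given context-free grammar has a rigid LCG, even if it is known to have a weighting.*

*Proof.* For context-free $K\subseteq\{f,g\}^+$, let

$$L=c^*a\;\cup\; c^*dc^+\;\cup\; d\{f,g\}^+\;\cup\; c^+dK .$$

Give weight 1 to $a$ and $d$, and weight 0 to the other words. The sentences $a$, $ca$ and $dc$ force $d$ to look only right, so $d\to cd$ is a replacement. Thus a closed system exists only if $K=\{f,g\}^+$.

In that case, take first words as heads, so that $V_c=L$ and $V_d=c^+\cup\{f,g\}^+$. The replacements substitute a sentence for $a$, or insert $c$'s before $c$ or $d$, so the system is closed. Right-linear grammars show that it is oriented, because $a$ is always final. Hence $L$ has a rigid LCG if and only if $K=\{f,g\}^+$, which is undecidable [6]. ∎

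## 4 Proof of the Characterization

### 4.1 From a Grammar to a Head System

Let a rigid LCG generate $L$, and write $T_b=\Gamma_b\backslash p_b/\Delta_b$. If $p_b=s$ and the sets $\{u:T_u\vdash\Gamma_b\}$ and $\{v:T_v\vdash\Delta_b\}$ are both nonempty, take them as $U_b$ and $V_b$. Otherwise let $U_b=V_b=\emptyset$. By (F3) this is a head system. A word looks to every side on which its type has an argument, and blind words have type $s$.

**Closure** By cut, it suffices to show that $T_x\vdash T_b$ for each replacement $b\to x$. By (1), this means $\Gamma_bT_x\Delta_b\vdash s$. The first line of the table is immediate. The second, fourth and fifth lines follow from

$$T_z(T_b\Delta_b)\vdash T_z\,s\vdash s,$$

$$(\Gamma_bT_bT_v)\,T_z\,(T_uT_b\Delta_b)\vdash s\,T_z\,s\vdash s,$$

$$\Gamma_bT_bT_z(T_uT_b\Delta_b)\vdash\Gamma_bT_bT_z\,s\vdash\Gamma_bT_b\Delta_b\vdash s .$$

The other two lines are symmetric.

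**Links** Let $d$ bound the number of primitive occurrences in a lexical type. Consider a derivable sequent $T_{w_1}\cdots T_{w_n}\vdash A$, where the $w_i$ are words and $A$ is a member of some $\Gamma_b$ or $\Delta_b$. Give $T_{w_i}$ position $i$, and give $A$ position $n+1$.

Decompose the sequent completely by (1) and (F3). Each use of (F3) *selects* a type $\Gamma\backslash p/\Delta$ and *links* its displayed $p$ with the goal. Every primitive occurrence belongs to exactly one link. These are the axiom links of a Lambek proof net, so they do not cross [14, Chapter 6]. They also have the following property.

(∗) *If positions $i<j\le n$ are linked, then $w_i$ looks right or $w_j$ looks left.*

Indeed, the steps selecting $T_{w_i}$ and $T_{w_j}$ both lie on the path from the end sequent to the step creating the link. If $T_{w_i}$ is selected first, then $T_{w_j}$ is still to its right in the antecedent, so $T_{w_i}$ has a right argument. The other case is symmetric.

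A link *leaves* an interval of $[1,n]$ when exactly one of its ends lies in it. An interval is *narrow* if at most $2d$ links leave it. A *piece* is an interval $I'\,i\,I''$, where $I'$ and $I''$ are narrow, $I'$ is empty unless $w_i$ looks left, and $I''$ is empty unless $w_i$ looks right. At most $5d$ links leave a piece.

**Lemma 1.** *Every nonempty narrow interval $I$ is a concatenation of at most $m=8d+8$ pieces.*

*Proof.* Call a position of $I$ *exposed* if no link with both ends in $I$ passes strictly over it.

Two consecutive exposed positions $x<x'$ are adjacent or linked. Indeed, if $x+1<x'$, a link within $I$ passes over $x+1$, and it must start at $x$. Let $(x,y)$ be the longest such link. Then $y\le x'$. A link within $I$ passing over $y$ would pass over $x$, or be a longer link from $x$, or cross $(x,y)$. So $y$ is exposed and $y=x'$.

Call a pair of exposed positions $x<x'$ *good* if they are adjacent, or $w_x$ looks right, or $w_{x'}$ looks left. By (∗), consecutive exposed positions form a good pair.

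Let $H_0$ consist of the first and last positions of $I$ and the positions having a link that leaves $I$. These are exposed, since links do not cross, and $|H_0|\le 2d+2$. We enlarge $H_0$ to a set $H$ whose consecutive members form good pairs.

Let $x_0<\dots<x_k$ be the exposed positions from one member of $H_0$ to the next. Let $t\ge1$ be the last index whose word looks left, or let $t=0$ if there is none. If $t=k$, add nothing. Otherwise, let $t'>t$ be the first later index whose word looks right, or let $t'=k$ if there is none. Add $x_t,\dots,x_{t'}$. All the resulting consecutive pairs are good.

We claim that $t'\le t+2$. Otherwise the words at $x_{t+1}$ and $x_{t+2}$ are blind, and the word at $x_{t+3}$ does not look left. By (∗), $x_{t+2}$ is linked to neither $x_{t+1}$ nor $x_{t+3}$, so it is adjacent to both. Its type $s$ has one link. This link cannot leave $I$, since $x_{t+2}\notin H_0$, and it cannot pass over an exposed position. This is a contradiction. Hence $|H|\le 4|H_0|\le m$.

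A link leaving the gap between two consecutive members of $H$ ends at one of them, so the gap is narrow. Attach each nonempty gap to a neighbour which looks towards it. ∎

**Orientation** Take as nonterminals the finitely many types, with product allowed, having at most $5d$ occurrences of primitives, all from the grammar. Take as rules all $X\to\alpha b\beta$ such that $|\alpha|,|\beta|\le m$, the side conditions of Definition 5 hold, and $\alpha T_b\beta\vdash X$. We claim that

$$\{w:T_w\vdash A\}=\bigcup\{L(\gamma):1\le|\gamma|\le m,\ \gamma\vdash A\}.$$

The inclusion $\supseteq$ follows from cut and conservativity.

For $\subseteq$, rename the primitives of the sequent so that each link has its own. The sequent remains derivable. The interval $[1,n]$ is narrow, so repeated use of Lemma 1 gives a tree of nested pieces. Treat them from the inside out. When the piece $I'\,i\,I''$ is reached, it is represented by a segment $\alpha T\beta$, where $T$ is the renamed type of $w_i$, and $\alpha,\beta$ are the types already chosen for the pieces of $I',I''$. Replace this segment with an interpolant $X$.

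These replacements never add occurrences of a primitive. By (F4), $X$ therefore contains only primitives whose links leave the piece, each at most once. So it has at most $5d$ occurrences. Undoing the renaming gives the required context-free derivation.

Each $U_b$ or $V_b$ is empty, or is $\{\varepsilon\}=L(\varepsilon)$, or is a product of sets $\{w:T_w\vdash A\}$. So the system is oriented, and one direction of Theorem 1 is proved.

### 4.2 Lower and Upper Bounds

For the converse we must merge the different uses of a word. The next lemma is the argument of [10, 16], stated for sequences.

**Lemma 2.** *Let $\mathcal T$ be a nonempty set of types closed under both slashes. For $\Gamma,\Gamma'\in\mathcal T^+$, write $\Gamma\sim\Gamma'$ if some $\Theta\in\mathcal T^+$ derives both. Then $\sim$ is a congruence, the quotient is a group, and finitely many equivalent sequences always have a common lower bound in $\mathcal T^+$.*

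*Proof.* Let $\Gamma/\Pi$ be $\Gamma$ with its last type divided by $\Pi$, so that $(\Gamma/\Pi)\Pi\vdash\Gamma$. Define $\Pi\backslash\Gamma$ symmetrically. If $\Gamma\vdash\Pi$ and $\Gamma'\vdash\Pi$, then

$$(\Gamma/\Pi)\,\Pi\,(\Pi\backslash\Gamma')\vdash(\Gamma/\Pi)\,\Gamma'\vdash(\Gamma/\Pi)\,\Pi\vdash\Gamma,$$

and symmetrically the same sequence derives $\Gamma'$. So two sequences with a common upper bound have a common lower bound. This gives transitivity and, by induction, the last claim. Compatibility with concatenation is clear. In the quotient the equations $xa=b$ and $ay=b$ always have solutions, so it is a group. ∎

An arbitrary upper bound of several sequences may accept much more than they do. The next lemma gives one that can denote any chosen superset of their union.

**Lemma 3.** *Let $\Theta$ be nonempty with $\Theta\vdash\Gamma_i$ for $1\le i\le n$, where $n\geq 1$. Let $p,q$ be new primitives. There is a type $J$ such that:*

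1. *$\Gamma_i\vdash J$ for all $i$.*
2. *Suppose that $[\![\Theta]\!]\ne\emptyset$, that $R$ contains every $[\![\Gamma_i]\!]$, and that the letter $\pi$ does not occur in $R$. If $[\![p]\!]=\{\pi\}$ and $[\![q]\!]=R\pi$, then $[\![J]\!]=R$.*

*Proof.* Put

$$B_i=q/((\Gamma_i\,p)\backslash q),\qquad C=q/((\Theta\, p)\backslash q),$$

$$D_1=B_1,\qquad D_{i+1}=(C/D_i)\backslash C/(B_{i+1}\backslash C),\qquad J=D_n/p .$$

We have $\Gamma_i\,p\vdash B_i$ and $C\vdash B_i$. Assume inductively that $C\vdash D_i$. Then

$$(C/D_i)\,D_i\,(B_{i+1}\backslash C)\vdash C\,(B_{i+1}\backslash C)\vdash C,$$

$$(C/D_i)\,B_{i+1}\,(B_{i+1}\backslash C)\vdash(C/D_i)\,C\vdash C .$$

So both $D_i$ and $B_{i+1}$ derive $D_{i+1}$. Hence every $B_i$ derives $D_n$, which gives claim 1.

For claim 2, let $Q=R\pi$. If $\emptyset\ne Y\subseteq R$, then $Y\pi y\subseteq Q$ holds exactly for $y=\varepsilon$. Taking $Y=[\![\Theta]\!]$ and $Y=[\![\Gamma_i]\!]$, we see that $C$ and all the $B_i$ denote $Q$. Both $Q/Q$ and $Q\backslash Q$ contain $\varepsilon$, and $(Q/Q)Q(Q\backslash Q)\subseteq Q$. So every $D_i$ denotes $Q$, and $J$ denotes $R$. ∎

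### 4.3 Marked Sentences

Fix a closed head system for $L$. We show that its replacements account for every way in which a hypothetical argument can pass through a sentence.

Introduce a *marker* $\langle_b$ if $b$ looks left, and a marker $\rangle_b$ if $b$ looks right. Otherwise these symbols stand for $\varepsilon$. A string is *proper* if it is a nonempty string of words, possibly preceded by one left marker and possibly followed by one right marker. It is *basic* if it lies in some

$$(U_b\cup\{\langle_b\})\;b\;(V_b\cup\{\rangle_b\}).$$

Consider derivations that start from a basic string and use the replacements, together with the steps $a\to y$ for $a$ blind and $y$ basic. They are context-free, so they have derivation trees; the children of the root spell the initial basic string. Let $E$ be the set of proper strings so derived.

Markers never disappear, and the basic strings without markers are the sentences. So a derivation without markers uses only replacements, and $E\cap\Sigma^*=L$.

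Let $F_c=\{x:\langle_c\,x\,\rangle_c\in E\}$. Its members are proper, and $c\in F_c$.

**Lemma 4.** *If $e_1ce_2\in E$, $x\in F_c$, and $e_1xe_2$ is proper, then $e_1xe_2\in E$.*

*Proof.* The claim holds whenever $c$ derives $x$. This is so if $c$ is blind.

Suppose that $c$ looks only right. In a derivation of $x\rangle_c$, the final marker comes from a node whose children spell $c\rangle_c$. Thus $x=zx'$, where $c$ derives $x'$. If $z$ is empty we are done. Otherwise this node has a blind label $a$, and pruning below it gives a derivation of $za$. If $z$ has no marker, then $za\in L$ and $c\to zc$ is a replacement. If $z$ has a marker, it is an initial left marker, and properness forces $e_1=\varepsilon$. We then derive $za$, from it $zce_2$, and finally $zx'e_2$. The case where $c$ looks only left is symmetric.

Suppose that $c$ looks both ways. Let $\nu$ and $\nu'$ be the nodes introducing the two markers of $\langle_c\,x\,\rangle_c$. If $\nu=\nu'$, then $c$ derives $x$. Otherwise, since there is no third marker, their children spell $\langle_c\,cv$ and $uc\rangle_c$ with $v\in V_c$ and $u\in U_c$.

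- If neither node dominates the other, pruning below both leaves a sentence $aza'$. Then $x$ is derived from $cvzuc$.
- If $\nu$ dominates $\nu'$, then $\nu$ spans the whole string, and $\nu'$ is at or below the last word of $v$. Pruning below $\nu'$ shows that $v$ derives a string $za'$ without markers. By closure $za'\in V_c$, and $x$ is derived from $czuc$.
- If $\nu'$ dominates $\nu$, then symmetrically $x$ is derived from $cvzc$ with $az\in U_c$.

In each case a replacement shows that $c$ derives $x$. ∎

Extend $F$ to strings by $F(c_1\cdots c_k)=F_{c_1}\cdots F_{c_k}$, and to sets by union. Put $\hat U_b=F(U_b)\cup\{\langle_b\}$ and $\hat V_b=F(V_b)\cup\{\rangle_b\}$.

**Lemma 5.** *Every string in $\hat U_b\,b\,\hat V_b$ belongs to $E$ or has a marker somewhere between two words.*

*Proof.* The string is a concatenation of proper strings. If no marker lies between two words, it is therefore proper. It is then obtained from a basic string by substituting members of the sets $F_c$ one at a time, with every intermediate string proper. Apply Lemma 4. ∎

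### 4.4 From a Head System to a Grammar

Let $L\neq\emptyset$ have a weighting $h$ and a closed, oriented head system. Every word will get a type with head $s$. A word which is not the head of the sentence will receive hypotheses, called *keys*, telling it which rule to use.

**Step 1. Weights.** Discard the strings $\gamma$ with $L(\gamma)=\emptyset$ from the descriptions of the sets $U_b,V_b$. Discard the nonterminals and rules that are not used in deriving these sets, and the words that occur in no sentence.

Each $L(X)$ now fits into a fixed context of $L$, so it has a constant weight $h(X)$. Every rule satisfies $h(X)=h(\alpha)+h(b)+h(\beta)$. Choose integers with $\lambda_b+h(b)+\mu_b=1$, taking $\lambda_b$ and $\mu_b$ to be the weights of $U_b$ and $V_b$ when these are nonempty.

**Step 2. The model.** For each rule $\rho:X\to\alpha b\beta$, take a new letter $\kappa_\rho$ if $b$ looks left, and a new letter $\kappa'_\rho$ if $b$ looks right. Otherwise these symbols stand for $\varepsilon$. Let $\Omega$ consist of the words, these letters and one further letter. The model is over $\Omega\cup\{\pi\}$.

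Allow markers to be expanded, for each such rule $\rho$, by

$$\langle_b\;\to\;\kappa_\rho u\quad(u\in F(L(\alpha))),\qquad\qquad \rangle_b\;\to\; v\kappa'_\rho\quad(v\in F(L(\beta))).$$

Let $Y^\sharp$ be the set of strings without markers obtained from $Y$ by repeated expansion. Note that $(YY')^\sharp=Y^\sharp Y'^\sharp$.

Let $\mathit{Junk}$ be the set of strings over $\Omega$ having a letter outside $\Sigma$ somewhere between two words. It is a nonempty two-sided ideal of $\Omega^*$. Take a new primitive $j$ and set

$$[\![j]\!]=\mathit{Junk},\qquad[\![s]\!]=\mathit{Junk}\cup E^\sharp .$$

Then $[\![s]\!]\cap\Sigma^*=L$. Call a type *standard* if its denotation lies between $\mathit{Junk}$ and $\Omega^*$. Standard types are closed under both slashes, because $\mathit{Junk}$ is a nonempty ideal.

**Step 3. Keys and slots.** Each use of Lemma 3 below has its own primitives $p,q$, interpreted as in that lemma.

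For $k\in\mathbb Z$, choose a type $G_k$ built from $s$ alone with $\#_sG_k=k$. The sequence $j\,(j\backslash G_k)$ denotes a nonempty subset of $\mathit{Junk}$. Let $\rho:X\to\alpha b\beta$ be a rule where $b$ looks left. Apply Lemma 3 with $n=1$, $\Theta=\Gamma_1=j\,(j\backslash G_k)$ and $k=\lambda_b-h(\alpha)$. This gives a key $K_\rho$ with

$$[\![K_\rho]\!]=\mathit{Junk}\cup\{\kappa_\rho\}.$$

Define $K'_\rho$ likewise from $\mu_b-h(\beta)$ and $\kappa'_\rho$. On a side where $b$ does not look, the key is the empty sequence, and the corresponding integer is 0.

The *slot* of $\rho$ is $S_\rho=K_\rho\backslash s/K'_\rho$. For $\gamma=X_1\cdots X_k$, let $\mathit{Sl}(\gamma)$ be the finite set of sequences $S_{\rho_1}\cdots S_{\rho_k}$, where $\rho_i$ is a rule for $X_i$.

Let $\mathcal T$ be the closure of $s$, $j$ and the keys under the slashes. All its types are standard. Say that a sequence has *degree* $k$ if its class in the group of Lemma 2 is the $k$-th power of the class of $s$. A key made from $G_k$ is derived by $j\,(j\backslash G_k)$, so it has degree $k$. Hence $S_\rho$ has degree

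$$1-(\lambda_b-h(\alpha))-(\mu_b-h(\beta))=h(X).$$

We claim that

$$[\![S_\rho]\!]\subseteq \mathit{Junk}\cup F(L(\alpha)\,b\,L(\beta))^\sharp. \tag{2}$$

Let $x\in[\![S_\rho]\!]$ be outside $\mathit{Junk}$. Then $\kappa_\rho x\kappa'_\rho$ is in $[\![s]\!]$ and outside $\mathit{Junk}$, so it is an expansion of some $e\in E$. If $b$ looks left, the first letter $\kappa_\rho$ can only come from an initial marker $\langle_b$ of $e$, expanded by $\rho$. The same holds on the right. Therefore $e=\langle_b\,x'\,\rangle_b$ with $x'\in F_b$, and $x$ is an expansion of a string in $F(L(\alpha))\,x'\,F(L(\beta))$. This proves (2).

**Step 4. The lexicon.** Suppose that $b$ looks left. Its *left alternatives* are:

- the sequences $K_\rho\Gamma$, for each rule $\rho:X\to\alpha b\beta$ and each $\Gamma\in \mathit{Sl}(\alpha)$;
- the sequences in $\mathit{Sl}(\gamma)$, for each $\gamma$ in the description of $U_b$.

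There is at least one, since $b$ occurs in a sentence. They are nonempty and all have degree $\lambda_b$. By Lemma 2 they have a lower bound in $\mathcal T^+$, whose denotation is nonempty because its types are standard. By (2) and the expansion rules, each alternative denotes a subset of $\mathit{Junk}\cup\hat U_b^\sharp$. Lemma 3 therefore gives a type $J_b$, derived by every left alternative, with

$$[\![J_b]\!]=\mathit{Junk}\cup\hat U_b^\sharp .$$

Define $J'_b$ symmetrically. On a side where $b$ does not look, use the empty sequence. The rigid grammar is

$$T_b=J_b\backslash s/J'_b .$$

**Every sentence is generated** We show by induction that $T_w\vdash S_\rho$ whenever $w$ has a derivation beginning with the rule $\rho:X\to\alpha b\beta$. Write $w=ubv$ accordingly. By induction, $T_u$ derives a member of $\mathit{Sl}(\alpha)$, so $K_\rho T_u\vdash J_b$. Likewise $T_vK'_\rho\vdash J'_b$. Hence $K_\rho T_wK'_\rho\vdash s$, and (1) gives $T_w\vdash S_\rho$.

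Now let $u\in U_b$ and $v\in V_b$. The alternatives of the second kind give $T_u\vdash J_b$ and $T_v\vdash J'_b$. So $T_{ubv}\vdash s$.

**Nothing else is generated** A string with a marker between two words expands only into $\mathit{Junk}$. By Lemma 5, $[\![J_b]\!]\,b\,[\![J'_b]\!]\subseteq[\![s]\!]$, that is, $b\in[\![T_b]\!]$. If $T_w\vdash s$, then (F2) gives $w\in[\![s]\!]\cap\Sigma^*=L$. This completes the proof of Theorem 1. ∎

## 5 Rigid Linear Grammars

**Theorem 2.** *A language is generated by a rigid first-order linear grammar if and only if it is generated by some first-order linear grammar and has a weighting. The same holds for propositional linear grammars. The construction adds only the connectives $\multimap$ and, in the first-order case, $\forall$.*

Necessity was seen in Section 2. We prove sufficiency in the first-order case. Erasing all terms and quantifiers gives the propositional proof.

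Lemma 3 relied on a letter which nothing can cross, and there is no such letter in a commutative logic. We use scope instead. A proof will have two branches, one containing the analysis of the sentence and the other consuming the unused lexical entries.

Take a grammar for $L$, and rename its predicate $s$ as $S$. Let $A_{b,1},\dots,A_{b,k_b}$ be the formulae of the word $b$, and discard words that have none. Let $e,r,t$ be new propositional atoms, and let $v_b$ be a new binary predicate for each word.

For a multiset $\Gamma$, write $\Gamma\multimap A$ for the iterated implication. The *$r$-lift* of $\Gamma$ is $\Gamma^r=(\Gamma\multimap r)\multimap r$, and $t$-lifts are defined in the same way. We have $\Gamma\vdash\Gamma^r$, and

$$\Delta,\Gamma_1,\dots,\Gamma_n\vdash A\quad\text{implies}\quad\Delta,\Gamma_1^r,\dots,\Gamma_n^r\vdash A^r. \tag{3}$$

To obtain (3), assume $A\multimap r$ and apply the lifts in turn.

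**Lemma 6.** *A sequent is not derivable if its antecedent contains an $r$-lift, and $r$ occurs only in the two displayed places of $r$-lifts in the antecedent. The same holds for $t$.*

*Proof.* Take a shortest cut-free proof of such a sequent. It is not an atomic axiom. If its last rule decomposes an $r$-lift, the left premise $\Delta\vdash\Gamma\multimap r$ violates the count invariant for $r$. Any other rule has a premise of the same kind as the conclusion. ∎

A *source* for a predicate $p$ is the pair of formulae $e$ and $e\multimap\forall\vec z\,p(\vec z)$. A *sink* for $p$ is $\forall\vec z\,(p(\vec z)\multimap e\multimap e)$. A source and a sink for the same predicate, together with $e$, derive $e$.

Let the multiset $A^+$ contain a source for each positive atomic occurrence in $A$ and a sink for each negative one. Define $A^-$ with the polarities reversed.

**Lemma 7.** *For every formula $A$, we have $A^+\vdash A$ and $e,A^-,A\vdash e$.*

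*Proof.* We use simultaneous induction. The cases of atoms and of $\otimes$ are immediate. So are those of the quantifiers, since sources and sinks are closed formulae.

We have $(A\multimap B)^+=A^-,B^+$. Every formula has a positive atomic occurrence, so $B^+$ contains $e$. Cutting $e,A^-,A\vdash e$ against this $e$ in $B^+\vdash B$ gives $A^-,B^+,A\vdash B$, as required. Finally $(A\multimap B)^-=A^+,B^-$, and the second claim follows by the left rule for $\multimap$. ∎

**Step 1. Merging the entries.** Put

$$C_{b,i}=v_b(x,y)\multimap A_{b,i}(x,y),\qquad W_b=v_b(x,y)^-,\,C_{b,1}^-,\dots,C_{b,k_b}^-,$$

$$M_b(x,y)=v_b(x,y)^r,\;W_b^{\,t},\;C_{b,1},\dots,C_{b,k_b},$$

$$Z=(e,\,S(x,y)^+)\multimap e,\qquad H(x,y)=S(x,y)^r\otimes Z^t .$$

Here $W_b$ and $M_b$ are multisets, and $Z$ is closed. For $w=b_1\cdots b_n$, let $M_w$ be the multiset union of the $M_{b_j}(j-1,j)$.

**Lemma 8.** *$M_w\vdash H(0,n)$ if and only if $w\in L$.*

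*Proof.* Let $V$ be the multiset of the $n$ atoms $v_{b_j}(j-1,j)$.

Suppose that $w\in L$. Choose one formula $C_{b_j,i}$ at each position so that, calling the chosen multiset $\mathcal C$, we have $V,\mathcal C\vdash S(0,n)$. By (3), $\mathcal C$ and the $r$-lifts derive $S(0,n)^r$.

Next we derive $Z$ from the unchosen formulae and the multisets $W_{b_j}$. Assume $e$ and $S(0,n)^+$. By Lemma 7, each unchosen $C$ is consumed by its $C^-$. Besides $e$, there remain $S(0,n)^+$ and the multisets $A^-$ for $A$ in $V,\mathcal C$. By the count invariant for $V,\mathcal C\vdash S(0,n)$, these contain equally many sources and sinks for each predicate. They cancel in pairs, leaving $e$. By (3), the unchosen formulae and the $t$-lifts derive $Z^t$. Hence $M_w\vdash H(0,n)$.

Conversely, consider the last rule of a cut-free proof of $M_w\vdash H(0,n)$. It cannot decompose a lift, because the left premise would violate the count invariant for $r$ or $t$. Suppose that it decomposes some $C_{b,i}$. The left premise derives an atom $v_b(j-1,j)$, so by Lemma 6 it contains no lift. Its antecedent then has $v_b$-count at most 0, which is impossible. The last rule therefore introduces $\otimes$, from premises

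$$\Delta_1\vdash S(0,n)^r\qquad\text{and}\qquad\Delta_2\vdash Z^t .$$

By Lemma 6, $\Delta_2$ contains no $r$-lift and $\Delta_1$ contains no $t$-lift. So $\Delta_1$ consists of all $n$ of the $r$-lifts and a multiset $\mathcal C$ of formulae $C_{b,i}$. Cutting with $v\vdash v^r$ for each $v\in V$ gives

$$V,\;\mathcal C,\;S(0,n)\multimap r\vdash r .$$

Substitute $S(0,n)$ for $r$, and cut the resulting provable implication. This gives $V,\mathcal C\vdash S(0,n)$.

Now pass to the calculus with the additive conjunction $\&$, which also has cut elimination. Substitute $A_{b,1}\,\&\cdots\&\,A_{b,k_b}$ for each predicate $v_b$. The members of $\mathcal C$ become provable and can be cut. We are left with one conjunction for each position, and these derive $S(0,n)$. A cut-free proof has no right rule for $\&$, so it never duplicates a hypothesis, and it selects one conjunct at each position. Using these conjuncts from the start gives an analysis of $w$ in the original grammar. ∎

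**Step 2. Restoring the goal $s$.** Let $h$ be a weighting of $L$, and put

$$P=\forall x\forall y\,(S(x,y)^r\multimap Z^t\multimap s(x,y)),$$

$$N=P\multimap\forall x\forall y\,(s(x,y)\multimap s(x,y)).$$

Let $M'_b$ be $M_b$ together with $h(b)$ copies of $P$ if $h(b)\ge0$, and with $-h(b)$ copies of $N$ otherwise.

If $w\in L$, then $M'_w$ has one more $P$ than it has $N$'s. One $P$ turns $H(0,n)$ into $s(0,n)$. Each remaining pair $P,N$ yields $s(0,n)\multimap s(0,n)$. So $M'_w\vdash s(0,n)$ by Lemma 8.

Conversely, suppose that $M'_w\vdash s(0,n)$, and substitute $H$ for $s$. This leaves $M_w$ unchanged and makes $P$ and $N$ provable. Cutting them gives $M_w\vdash H(0,n)$, so $w\in L$.

**Step 3. One formula per word.** Put

$$T_b(x,y)=\forall z\forall z'\,\big((M'_b(x,y)\multimap s(z,z'))\multimap s(z,z')\big).$$

Since $M'_b\vdash T_b$, a derivation of $s(0,n)$ from the formulae $T_{b_j}(j-1,j)$ gives one from $M'_w$. The converse follows by applying these formulae in turn, with $z=0$ and $z'=n$. So this rigid grammar generates $L$. The formula $H$ and the connective $\&$ appear only in the proof. This proves Theorem 2. ∎

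**Corollary 4.** *A multiple context-free language $L\subseteq\Sigma^+$, and in particular a minimalist language without the empty string, has a rigid first-order linear grammar if and only if it has a weighting.*

*Proof.* Minimalist languages are multiple context-free [11], and multiple context-free languages without the empty string have first-order linear grammars [12, Section 3.3]. Apply Theorem 2. ∎

The condition always holds once a new word is appended to every sentence as a full stop.

## 6 Conclusion

Theorem 1 describes exactly the string languages of the Lambek grammars learnt in [2]. Theorem 2 shows that in linear logic the count invariant is the only obstacle to rigidity. In both cases hypothetical reasoning takes over the work of lexical ambiguity. The choice of a lexical entry moves into the proof, and so it becomes part of the structure that a learner must be given. Several questions remain:

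- Which languages are generated by rigid BCGs and by rigid minimalist grammars, where introduction rules are not available?
- Does Theorem 2 hold within the displacement calculus? Our construction does not stay inside that fragment of first-order linear logic.
- How large must the types of a rigid LCG be, compared with an oriented grammar for the same language?
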